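# Minimax Fusion Learning of Functional Linear Regression with Shared Environments and Separated Clusters

Claude

*Autonomous unpublished manuscript*

In a multi-group functional linear model, the intercept and each coefficient function have their own latent partition of the subgroups. Yu et al. (2023) showed that an adaptive fused lasso attains their oracle bound when subjects are independent, errors are sub-Gaussian and clusters are balanced. In field trials, however, many plots share one weather curve. We allow any fixed allocation of plots to independent environments, any penalty graph, and finite-variance errors that may be correlated within an environment. We assume smooth coefficient functions, non-collinear predictors with bounded kurtosis, separated clusters and explicit sample-size conditions. A fused lasso followed by a multilevel refit, tuned with the smoothness and moment constants, then recovers all partitions and attains an explicit rate uniformly over subgroups. The rate depends on how each cluster is replicated across environments, and not on how the partitions cross. A lower bound shows that it is minimax for each such allocation, even when the partitions are known.

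**Key Words:** Graph-constrained lasso; Heavy tails; Minimax rate; Multi-environment trial; Spline approximation.

## 1. INTRODUCTION

Genotype-by-environment (G × E) studies ask which genotypes respond alike to growing conditions. Their data come from trials in which many genotypes are planted at a limited number of locations and years. Weather is recorded once per environment, so every plot in a field has the same functional predictors. The maize data of Yu et al. (2023) have 5448 plots and 44 environments, and their sorghum data have nine environments.

Let $Y_{ik}$ be the response of subject $i$ in subgroup $k$, and let $j(i,k)\in\{1,\ldots,J\}$ be its environment. We study the multi-group functional linear model (FLM)

$$
Y_{ik}=\beta_k+\sum_{\ell=1}^L\int_{\mathcal T}X_{j(i,k),\ell}(t)\,\alpha_{k\ell}(t)\,dt+\varepsilon_{ik},\qquad i=1,\ldots,n_k,\quad k=1,\ldots,K. \tag{1}
$$

The allocation $j(\cdot,\cdot)$ is fixed and known. Each of the $L+1$ model components is constant on the clusters of its own unknown partition.

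The main result of Yu et al. (2023), their Theorem 2, bounds the largest error over subgroups for the adaptive fused lasso on the complete graph. It assumes that each of the $n=\sum_kn_k$ subjects has its own independent curve, so that $J=n$. It also assumes sub-Gaussian errors and balanced subgroups and clusters. With subgroup-specific initial estimators and weight exponent one, it requires $n_k$ to grow faster than the fourth power of the number of clusters. No lower bound is given.

Fusion methods for functional regression have also been studied by Sun et al. (2022) and Sun, Zhao and Xue (2026). For finite-dimensional targets with a single partition, see Duan and Wang (2023) and Chen and Mukherjee (2026). The latter allow heavy tails, with task sizes polynomial in the number of tasks. Li and Li (2026) obtain minimax rates for predictor-specific sharing under independent Gaussian designs and errors.

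For a single FLM, optimal prediction rates were given by Crambes et al. (2009) and Cai and Yuan (2012). Transitions between noise-limited and design-limited rates appear in Cai and Yuan (2011) and Cui et al. (2021). To our knowledge, the optimal rate in (1) under a general allocation has not been determined.

Two difficulties arise. Replication averages out plot errors but supplies no new curves. Moreover, when the partitions cross, the error in one component acts as noise for the others, and replication does not average out that noise.

We address both by refining all components together, from coarse to fine spline spaces. Under smoothness, moment, non-collinearity, separation and sample-size conditions, we obtain three improvements.

1. The partitions are recovered exactly and the coefficient functions are estimated at the minimax rate of the given allocation, with no logarithmic loss.
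2. Independence of subjects, sub-Gaussian errors, balance and completeness of the graph are not needed.
3. With independent subjects and a fixed separation, subgroup sizes of order $\log(K\log n)$ suffice for recovery, and order $\log K$ is necessary.

Our estimator modifies that of Yu et al. (2023). We make no claim about the minimizer of their one-step criterion.

Section 2 defines the rate, and Section 3 describes the estimator. Section 4 states the upper and lower bounds. Section 5 evaluates the rate for three trial designs, and Section 6 discusses limitations. All proofs are in the Supplementary Material below.

## 2. METHODOLOGY

### 2.1. MULTI-GROUP FLMS WITH SHARED ENVIRONMENTS

Write $\theta_k=(\theta_{k0},\ldots,\theta_{kL})=(\beta_k,\alpha_{k1},\ldots,\alpha_{kL})$. For $f=(f_0,\ldots,f_L)\in\mathbb R\times L_2(\mathcal T)^L$, put

$$
W_j(f)=f_0+\sum_{\ell=1}^L\int_{\mathcal T}X_{j\ell}(t)f_\ell(t)\,dt,\qquad \|f\|^2=\mathrm E\,W_1(f)^2 .
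$$

For centered predictors, $\|f\|^2=f_0^2+\|(f_1,\ldots,f_L)\|_{\Gamma_{\mathbf X}}^2$, where $\|\cdot\|_{\Gamma_{\mathbf X}}$ is the covariance norm used by Yu et al. (2023). We identify a component $f_\ell$ with the vector that has $f_\ell$ in position $\ell$ and zeros elsewhere.

Let $E$ be the edge set of any fixed graph on $\{1,\ldots,K\}$. For each $\ell$, retain the edges with $\theta_{k\ell}=\theta_{k'\ell}$. The resulting connected components are the *clusters*, and they form a partition $\mathbb G_\ell$. On the complete graph, these are the groups of equal values. The *gaps* are the numbers $\|\theta_{k\ell}-\theta_{k'\ell}\|$ on the edges that were not retained.

Let $\mathcal U_u$ be the space of splines of fixed degree $q$ on $2^u$ equal subintervals of $\mathcal T$. The spaces $V_u=\mathbb R\times\mathcal U_u^L$ are nested, and $2^u\le\dim V_u\le C_12^u$ with $C_1=1+L(1+q)$. Given a smoothness $s>0$ and a radius $R>0$, set $\rho_u=R2^{-su}$.

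### 2.2. EFFECTIVE NUMBER OF ENVIRONMENTS

Let $\sigma>0$ and $\sigma_E\ge0$ be plot-level and environment-level noise scales. For a set $S$ of subgroups, let $r_j(S)$ count its subjects in environment $j$. Define

$$
v_j(S)=\frac{\sigma^2}{r_j(S)}+\sigma_E^2,\qquad D_S(\rho)=\sum_{j:\,r_j(S)>0}\frac{\rho^2}{\rho^2+v_j(S)} . \tag{2}
$$

We call $D_S(\rho)$ the effective number of environments at accuracy $\rho$. An environment contributes at most one, however many plots it contains. The function $D_S(\rho)$ is nondecreasing in $S$ and $\rho$, and $D_S(c\rho)\ge c^2D_S(\rho)$ for $0<c\le1$.

Let $\rho(S)$ be the unique positive solution of $D_S(\rho)=(R/\rho)^{1/s}$. Our rate and its associated spline dimension are

$$
\rho_*=\max_{1\le\ell\le L}\ \max_{G\in\mathbb G_\ell}\rho(G),\qquad d_*=(R/\rho_*)^{1/s}. \tag{3}
$$

## 3. IMPLEMENTATION

### 3.1. TUNING PARAMETERS

Fix a confidence parameter $x\ge1$. Let $\kappa\ge1$ be the constant in Assumption (C2) below, and set

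$$
b_0=\kappa(L+1),\qquad b=2^s(L+1)b_0,\qquad \eta=1/(4b),\qquad a=(4\kappa^2/\eta)^2 .
$$

Note that $\eta\le1/16$. Let $A\ge32$ be a sufficiently large constant. The constants $A$, $C$ and $C_0$ depend only on $(s,\kappa,L,q)$, and $C$ may change from line to line.

Define $c_{u0}=x$, and $c_{u\ell}=2^u+x2^{u/2}$ for $\ell\ge1$. Their partial sums $H_{m\ell}=\sum_{u=0}^mc_{u\ell}$ satisfy

$$
H_{m0}=(m+1)x\le H_{m1}\le4(2^m+x2^{m/2}). \tag{4}
$$

Given partitions $\mathbb P=(\mathbb P_0,\ldots,\mathbb P_L)$, call an integer $m\ge0$ *admissible* if

$$
D_G(\rho_m)\ge AH_{m\ell}\qquad\text{for all }\ell\text{ and all }G\in\mathbb P_\ell .
$$

An admissible level satisfies $A2^m\le J$ and $Ax\le J$.

### 3.2. MULTILEVEL REFIT

The procedure Refit($\mathbb P$) uses the largest admissible $m$. If there is none, or if a step is undefined, it returns zero. Sums for a set $G$ run over environments with $r_j(G)>0$.

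**Step 1 (folds).** Assign the environments to folds independently of each other and of the data. Use probability $1/4$ for each of $F_{\rm init}$ and $F_{\rm fin}$. For $u=0,\ldots,m$, use probability $\pi_u=(c_{u0}/H_{m0}+c_{u1}/H_{m1})/4$ for $F_u$.

**Step 2 (working norm).** Let $\bar u$ be the largest integer with $A2^{\bar u}\le J$, and put $\bar p=\dim V_{\bar u}$ and $N=|F_{\rm init}|$. For $\mathcal S\subset F_{\rm init}$, let $Q_{\mathcal S}(f)=N^{-1}\sum_{j\in\mathcal S}W_j(f)^2$.

Start from $\mathcal S=F_{\rm init}$. While some $j\in\mathcal S$ has $W_j(f)^2>2a\bar p\,Q_{\mathcal S}(f)$ for some $f\in V_{\bar u}$, delete it. This deletes points whose leverage exceeds $2a\bar p/N$. At termination, set $\|f\|_c^2=Q_{\mathcal S}(f)$.

**Step 3 (start).** Set all coefficient functions to zero. For $G\in\mathbb P_0$, let $w_j=\{R^2+v_j(G)\}^{-1}$. Scan $F_{\rm init}$ in order, closing a block as soon as its total weight reaches $8L^2/R^2$, and discard the remainder. In each block, take the weighted average of the environment means of the responses of $G$. Initialize the intercept of $G$ at the median of these averages.

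**Step 4 (corrections).** Given a set $G$, a fold $F$, an accuracy $\rho$ and a space $V$, let $y_j$ be the mean of the current residuals $Y_{ik}-W_j(\hat\theta_k)$ over the subjects of $G$ in environment $j$. Let $z_j\in V$ solve $\langle z_j,f\rangle_c=W_j(f)$ for all $f\in V$. Put

$$
w_j=\frac1{\rho^2+v_j(G)},\qquad I=\sum_{j\in F}w_j,\qquad \Lambda=\Big(\frac{I\sqrt{\dim V}}x\Big)^{1/2},\qquad \xi_j=w_jy_jz_j,
$$

$$
\hat g=\frac1I\sum_{j\in F}\xi_j\min\{1,\Lambda/\|\xi_j\|_c\}. \tag{5}
$$

When $V=\mathbb R$ is the space of intercepts, use $z_j=1$ and the absolute value in place of $\|\cdot\|_c$.

For $u=0,\ldots,m$ in turn, compute (5) for every $\ell$ and every $G\in\mathbb P_\ell$, with $F=F_u$ and $\rho=\rho_u$. Take $V=\mathbb R$ if $\ell=0$, and $V=V_u$ otherwise. After all corrections of stage $u$ have been computed, add $\hat g_\ell$ to $\hat\theta_{k\ell}$ for $k\in G$. The other coordinates of $\hat g$ are discarded.

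**Step 5 (intercepts).** Correct the intercepts once more, with $F=F_{\rm fin}$ and $\rho=\rho_m$.

Residual correction with growing dimensions and fresh samples follows Krieg (2019), who treats one noiselessly observed function. Related iterative reweighting appears in Das et al. (2023). The norm shrinkage in (5) is taken from Catoni and Giulini (2018), and the deletion rule from Dunagan and Vempala (2004). Step 3 is a weighted version of the classical median of means.

The device for crossed partitions is to fit all predictors within each cluster and keep one coordinate. The discarded coordinates absorb the average error of the other components, and what remains contracts from stage to stage.

### 3.3. GRAPH-CONSTRAINED FUSION WITH REFIT

First run Refit with every subgroup as its own cluster. Denote the estimates by $\bar\theta_k$, the level by $m_0$ and the working norm by $\|\cdot\|_c$. Set $h=6b_0\rho_{m_0}$ and $\tau=\log_2(4K)$. For each $\ell$, minimize

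$$
\frac12\sum_{k=1}^K\|\phi_k-\bar\theta_{k\ell}\|_c^2+h\sum_{(k,k')\in E}\Big(\frac{h}{\|\bar\theta_{k\ell}-\bar\theta_{k'\ell}\|_c}\Big)^{\tau}\|\phi_k-\phi_{k'}\|_c \tag{6}
$$

over $\phi_1,\ldots,\phi_K$ in the $\ell$th coordinate space of $V_{m_0}$. An infinite weight imposes equality. The penalty is the adaptive fused lasso penalty of Yu et al. (2023), with weights of the form introduced by Zou (2006).

Let $\hat{\mathbb G}_\ell$ consist of the connected components formed by the edges with $\phi_k=\phi_{k'}$. The final estimator $\hat\theta$ is Refit($\hat{\mathbb G}$), run with fresh random folds.

Problem (6) is convex. On the event used in the proof, retaining the edges whose pilot distance is at most $h$ gives the same partitions. With this shortcut, the procedure takes polynomially many arithmetic operations once the curves have been integrated against the B-splines.

## 4. ASYMPTOTICS

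The bounds below hold in finite samples. Write

$$
\delta_J=C(Ke^{-x}+J^{-1})\log J .
$$

The choice $x=2\log(K\log J)$ gives $\delta_J\to0$ as $J\to\infty$, uniformly in $K$.

### 4.1. ORACLE ESTIMATORS

We begin with known partitions and make the following assumptions.

**(C1)** For all $k$ and $\ell\ge1$, $\|\alpha_{k\ell}\|\le R$ and $\inf_{g\in\mathcal U_u}\|\alpha_{k\ell}-g\|\le\rho_u$ for every $u\ge0$. The intercepts are unrestricted.

**(C2)** The vectors $\mathbf X_j=(X_{j1},\ldots,X_{jL})$ are identically distributed, centered and square integrable. For all $f$ and $\ell$, we have $\mathrm EW_1(f)^4\le\kappa^4\|f\|^4$ and $\|f_\ell\|\le\kappa\|f\|$. Also, $\|\cdot\|$ is positive definite on every $V_u$.

**(C3)** The pairs formed by $\mathbf X_j$ and the errors in environment $j$ are independent across $j$. For every nonempty set $P$ of subjects in environment $j$, their mean error $\bar\varepsilon_P$ satisfies
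$$
\mathrm E(\bar\varepsilon_P\mid\mathbf X_j)=0,\qquad \mathrm E(\bar\varepsilon_P^2\mid\mathbf X_j)\le\sigma^2/|P|+\sigma_E^2 .
$$

Assumption (C1) holds with $s=\varrho$ on a Hölder ball of order $\varrho\le q$, by spline approximation (de Boor 2001). Assumption (C2) bounds kurtosis and excludes collinearity among the predictors. It imposes no eigenvalue decay rate, and the covariance is unknown. Assumption (C3) allows independent plot errors together with environment effects, which may differ among genotypes.

**Theorem 1.** *Assume (C1)–(C3). Let $\mathbb P$ be fixed partitions such that $\theta_{k\ell}$ is constant on each $G\in\mathbb P_\ell$. Suppose that some level is admissible, and let $m$ be the largest. With probability at least $1-\delta_J$, the output $\hat\theta^o$ of Refit($\mathbb P$) satisfies*

$$
\max_{k,\ell}\|\hat\theta^o_{k\ell}-\theta_{k\ell}\|\le b_0\rho_m,\qquad |\hat\beta^o_k-\beta_k|\le C\rho_m\Big\{\frac{x}{D_G(\rho_m)}\Big\}^{1/2}\quad(k\in G\in\mathbb P_0),
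$$

*and its working norm satisfies*

$$
(1-\eta)\|f\|^2\le\|f\|_c^2\le(1+\eta)\|f\|^2\qquad(f\in V_{\bar u}). \tag{7}
$$

**Remark 1.** Admissibility is checked one cluster at a time. The bound therefore does not depend on how clusters of different components intersect. It also has no factor $M_{\max}^{1/2}$, where $M_{\max}$ is the largest number of clusters. Such a factor appears in the oracle bound of Yu et al. (2023).

### 4.2. CONSISTENCY OF THE FUSED ESTIMATOR

For unknown partitions we add two assumptions, in which $C_0$ is sufficiently large.

**(C4)** All gaps are at least $\Delta\in(0,R]$, and
$$
\min_kD_{\{k\}}(\Delta)\ge C_0\{(R/\Delta)^{1/s}+x(R/\Delta)^{1/(2s)}\}.
$$

**(C5)** We have $d_*\ge C_0x^2$, and $D_G(\rho_*)\ge C_0x\log d_*$ for every $G\in\mathbb G_0$.

Assumption (C4) asks each subgroup to resolve the gap $\Delta$, which may be much larger than $\rho_*$. The first part of (C5) compares the spline dimension with the squared confidence parameter. The second part ensures that the intercepts do not limit the accuracy.

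**Theorem 2.** *Under (C1)–(C5), for any allocation and any graph, the following statements hold together with probability at least $1-\delta_J$.*

*(i) $\hat{\mathbb G}_\ell=\mathbb G_\ell$ for $\ell=0,\ldots,L$, so $\hat\theta$ equals the oracle estimator Refit($\mathbb G$).*

*(ii) $\max_k\|\hat{\boldsymbol\alpha}_k-\boldsymbol\alpha_k\|_{\Gamma_{\mathbf X}}\le C\rho_*$.*

*(iii) $|\hat\beta_k-\beta_k|\le C\rho_*\{x/D_G(\rho_*)\}^{1/2}$ for all $k\in G\in\mathbb G_0$.*

*Statement (i) does not require (C5).*

**Remark 2.** Theorem 2 dispenses with the independence of subjects in (A3), the balance condition (A4) and the sub-Gaussian condition (B1) of Yu et al. (2023). Their conditions (B2)–(B3), which involve the errors of an initial estimator, are replaced by the explicit condition (C4). The kurtosis and non-collinearity bounds in (C2) are assumptions that they do not make.

### 4.3. LOWER BOUNDS

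**Theorem 3.** *Fix any allocation and any independent predictors satisfying (C2).*

*(i) Fix a graph. Let $\theta^\circ$ satisfy (C1) with $R/2$ in place of $R$, and have gaps at least $2\Delta$. Define $\rho_*$ and $d_*$ by (3) from its clusters, and suppose that $\rho_*\le\Delta\le R$. Let $\Theta$ consist of the parameters that satisfy (C1), have the same clusters as $\theta^\circ$, and have gaps at least $\Delta$. There is a Gaussian error law satisfying (C3) for which*

$$
\inf_{\tilde\alpha}\ \sup_{\theta\in\Theta}\ \mathrm{pr}_\theta\Big\{\max_k\|\tilde{\boldsymbol\alpha}_k-\boldsymbol\alpha_k\|_{\Gamma_{\mathbf X}}\ge\frac{\rho_*}{8\kappa\,256^s}\Big\}\ge\frac34 .
$$

*(ii) Take the complete graph, independent $N(0,\sigma^2)$ errors, $K\ge8$ and $0<\Delta\le R$. Suppose that $\max_kn_k\Delta^2\le(\sigma^2/4)\log K$. For every estimator of the partitions, there is a parameter satisfying (C1), with gaps $\Delta$ and at most two clusters per component, at which exact recovery fails with probability at least $1/2$.*

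Assumption (C4) implies $\rho_*\le\Delta$, because $D_G(\Delta)\ge(R/\Delta)^{1/s}$ for every cluster. Hence, under (C4)–(C5), $\rho_*$ is the minimax rate over $\Theta$ and the error laws allowed by (C3). This holds for each allocation separately, and knowing the partitions does not improve the rate.

## 5. APPLICATION TO TRIAL DESIGNS

We now evaluate $\rho_*$ with $R$ and $\sigma$ fixed and $x=2\log(K\log J)$. In each example, the rate is attained when (C1)–(C5) hold.

### 5.1. EXAMPLE 1: INDEPENDENT SUBJECTS

Let $J=n$ and $\sigma_E=0$. Then $D_S(\rho)=\rho^2(\rho^2+\sigma^2)^{-1}\sum_{k\in S}n_k$. Under the balance condition of Yu et al. (2023), each cluster contains of order $K^\zeta$ subgroups and $n_G\asymp nK^{\zeta-1}$ subjects. Theorem 2 gives

$$
\max_k\|\hat{\boldsymbol\alpha}_k-\boldsymbol\alpha_k\|_{\Gamma_{\mathbf X}}=O_P\big(n_G^{-s/(2s+1)}\big),\qquad \max_k|\hat\beta_k-\beta_k|=O_P\big\{(x/n_G)^{1/2}\big\}.
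$$

If $\zeta>0$, then (C5) holds for all large $n$. The sample-size part of (C4) becomes

$$
\min_kn_k\gtrsim\Delta^{-2}\{\Delta^{-1/s}+x\Delta^{-1/(2s)}\}.
$$

For fixed $\Delta$, this is $n_k\gtrsim\log(K\log n)$. On the complete graph, a growing number of distinct coefficient functions forces $\Delta\to0$. If $\Delta$ is a negative power of $\log K$, the requirement is still polylogarithmic. The requirement stated by Yu et al. (2023) for weight exponent one is $n_k\gg K^{4-4\zeta}$.

**Remark 3.** Yu et al. (2023) use the approximation order $s=\varrho+1$. For fixed $K$, their condition (A5) makes their bound $d_{2,n}$ of larger order than $n^{-s/(2s+1)}$.

For growing $K$, we compare with Theorem 3 instead, because the printed $d_{2,n}$ can fall below the parametric rate of a cluster. In their notation, take $\varrho=3$, $\zeta=1/2$, $K=N=n^{1/5}$ and $\lambda^{\rm R}_\ell=n^{1/5}/\log n$. Then (A5) holds and $d_{2,n}=O(n^{-1/2}\log n)$, although $n_G^{-1/2}\asymp n^{-9/20}$.

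### 5.2. EXAMPLE 2: EQUAL REPLICATION

Suppose that each cluster has $n_G$ subjects spread equally over $J_0$ environments. Then $D_G(\rho)\asymp J_0\min(1,\rho^2/v)$ with $v=\sigma^2J_0/n_G+\sigma_E^2$. Therefore

$$
\rho_*\asymp n_G^{-s/(2s+1)}+J_0^{-s}+(\sigma_E^2/J_0)^{s/(2s+1)} .
$$

When $\sigma_E=0$, the rate for independent subjects is retained exactly when $J_0\gtrsim n_G^{1/(2s+1)}$. Below that threshold, adding plots does not improve the rate.

### 5.3. EXAMPLE 3: UNEQUAL REPLICATION

Let $\sigma_E=0$, and suppose that each cluster has $\lfloor rj^{-\gamma}\rfloor$ subjects in its $j$th largest environment, where $\gamma>1$. It then has $n_G\asymp r$ subjects in $J_0\asymp r^{1/\gamma}$ environments. For $r^{-1/2}\le\rho\le1$, we have $D_G(\rho)\asymp(r\rho^2)^{1/\gamma}$, so

$$
\rho_*\asymp n_G^{-s/(2s+\gamma)} .
$$

This is polynomially slower than both $n_G^{-s/(2s+1)}$ and $J_0^{-s}$. The numbers of plots and environments alone therefore do not determine the rate.

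## 6. DISCUSSION

Under our assumptions, the accuracy of fusion learning in a multi-environment trial is governed by the effective number of environments (2). Crossed partitions, unknown memberships and heavy-tailed errors change the rate for the coefficient functions only by a constant factor. Given the smoothness and noise scales, (3) can be computed before planting to compare allocations.

Several questions remain open. The tuning uses $s$, $R$, $\kappa$, $\sigma$ and $\sigma_E$, and we have not proved adaptation to them. We have not shown that the dependence on $\Delta$ in (C4), or condition (C5), is necessary. The constants are conservative, and we report no numerical study. Finally, if an environment effect is known to be common to all genotypes, contrasts between genotypes may be estimable faster than $\rho_*$.

## SUPPLEMENTARY MATERIAL

### S.1. TWO PUBLISHED INEQUALITIES

Write $|\cdot|$ for the Euclidean norm.

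**Fact 1** (Tikhomirov 2018, Theorem 1, with moment exponent four). Let $Z_1,\ldots,Z_N$ be i.i.d. centered vectors in $\mathbb R^p$ with identity covariance, where $N\ge2p$. Suppose that $\mathrm E\langle Z_1,\nu\rangle^4\le B$ for all unit vectors $\nu$. With probability at least $1-1/p$,

$$
\Big\|\frac1N\sum_jZ_jZ_j^\top-\mathrm{Id}\Big\|_{\rm op}\le C\Big[\frac{\max_j|Z_j|^2}N+\Big(\frac{Bp}N\Big)^{1/2}\Big\{1+\log^4\frac Np\Big\}\Big].
$$

**Fact 2.** Let $\zeta_j$ be independent centered vectors in $\mathbb R^p$ with $|\zeta_j|\le B$. Suppose that $\sum_j\mathrm E\langle\zeta_j,\nu\rangle^2\le\Omega$ for all unit vectors $\nu$. With probability at least $1-e^{-x}$,

$$
\Big|\sum_j\zeta_j\Big|\le C\{(p\Omega)^{1/2}+(x\Omega)^{1/2}+Bx\}.
$$

Fact 2 follows from Theorem 1.1 of Klein and Rio (2005), applied to linear functionals, and from $\mathrm E|\sum_j\zeta_j|\le(p\Omega)^{1/2}$. In both facts, $C$ is an absolute constant.

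### S.2. TWO LEMMAS

**Lemma S.1.** *Assume (C2)–(C3) and $J\ge A$, and condition on folds with $N\ge J/8$. Then (7) holds with probability at least $1-C(\log J)/J$.*

*Proof.* Write $p=\bar p$. We have $p\ge J/(2A)$ and $p/N\le8C_1/A$. In an orthonormal basis of $V_{\bar u}$, write $W_j(f)=\langle Z_j,f\rangle$, so that $\mathrm EZ_jZ_j^\top=\mathrm{Id}$. For $\omega\ge ap$, let

$$
Q^\omega=\frac1N\sum_{j\in F_{\rm init}}Z_jZ_j^\top1\{|Z_j|^2\le\omega\},\qquad \Sigma^\omega=\mathrm EQ^\omega .
$$

For a unit vector $\nu$, the Cauchy–Schwarz and Markov inequalities give

$$
\mathrm E\langle Z_j,\nu\rangle^21\{|Z_j|^2>\omega\}\le\kappa^2(p/\omega)^{1/2}\le\eta/4 .
$$

Hence $(1-\eta/4)\mathrm{Id}\preceq\Sigma^\omega\preceq\mathrm{Id}$.

Multiply the vectors $(\Sigma^\omega)^{-1/2}Z_j1\{|Z_j|^2\le\omega\}$ by independent random signs. The resulting vectors are centered, have identity covariance and squared norm at most $2\omega$, and satisfy Fact 1 with $B=4\kappa^4$. Thus, for large $A$ and an absolute constant $C_2$,

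$$
\|Q^\omega-\Sigma^\omega\|_{\rm op}\le C_2\omega/N+\eta/4
$$

with probability at least $1-1/p$.

Apply this at $\omega=2^iap$ for $0\le i\le\lceil\log_2(Np)\rceil$. By Markov's inequality, $\max_j|Z_j|^2\le Np^2$ with probability at least $1-1/p$. All these events hold together with probability at least $1-C(\log J)/J$.

Take $A$ so large that $4C_2ap/N\le\eta/4$. The matrix $Q^\omega$ is nondecreasing in $\omega$ and constant beyond the last grid point. On the above events, therefore,

$$
Q^{ap}\succeq(1-\eta)\mathrm{Id},\qquad Q^\omega\preceq(1+\eta/4+2C_2\omega/N)\mathrm{Id}\quad\text{for all }\omega\ge ap .
$$

No point with $|Z_j|^2\le ap$ is ever deleted. Indeed, as long as all such points remain, $Q_{\mathcal S}\succeq Q^{ap}\succeq\mathrm{Id}/2$. Each of them then satisfies $W_j(f)^2\le ap\|f\|^2\le2apQ_{\mathcal S}(f)$. This proves the lower bound in (7).

Let $\lambda\ge1/2$ be the largest eigenvalue of the final $Q_{\mathcal S}$. Taking $f=Z_j$ in the stopping rule gives $|Z_j|^2\le2ap\lambda$ for every $j\in\mathcal S$. Thus $Q_{\mathcal S}\preceq Q^{2ap\lambda}$, and so $\lambda\le1+\eta/4+\eta\lambda/4$. It follows that $\lambda\le1+\eta$. ∎

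**Lemma S.2.** *Assume (C2), and fix a norm $\|\cdot\|_c$ satisfying (7). In (5), suppose that $y_j=W_j(f_j)+e_j$, where the $f_j$ are deterministic and $\|f_j\|\le b\rho$. Suppose that the pairs $(\mathbf X_j,e_j)$ are independent, with $\mathrm E(e_j\mid\mathbf X_j)=0$ and $\mathrm E(e_j^2\mid\mathbf X_j)\le v_j(G)$. Let $g$ be the orthogonal projection of $\bar f=I^{-1}\sum_{j\in F}w_jf_j$ on $V$, and let $p=\dim V$. With probability at least $1-e^{-x}$,*

$$
\|\hat g-g\|\le2\eta\|g\|+C_3\{(p+x\sqrt p)/I\}^{1/2},
$$

*where $C_3$ depends only on $\kappa$ and $b$. The first term is absent when $V=\mathbb R$.*

*Proof.* Work in an orthonormal basis of $V$, and write $W_j(f)=\langle Z_j,f\rangle$ for $f\in V$. Let $\hat\Sigma$ be the matrix of the working inner product, so that $\hat\Sigma=1$ when $V=\mathbb R$. Then $z_j=\hat\Sigma^{-1}Z_j$. Since $\mathrm EZ_jW_j(f_j)$ is the projection of $f_j$ on $V$,

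$$
I^{-1}\sum_j\mathrm E\xi_j=\hat\Sigma^{-1}g,\qquad |\hat\Sigma^{-1}g-g|\le2\eta|g| .
$$

For a unit vector $\nu$, put $\psi=\hat\Sigma^{-1}\nu$, so that $\|\psi\|\le2$. By (C2),

$$
\begin{aligned}
\mathrm E\langle\xi_j,\nu\rangle^2&=w_j^2\{\mathrm EW_j(f_j)^2W_j(\psi)^2+\mathrm Ee_j^2W_j(\psi)^2\}\\
&\le4w_j^2\{\kappa^4b^2\rho^2+v_j(G)\}\le4\kappa^4b^2w_j .
\end{aligned}
$$

With $\Omega=4\kappa^4b^2I$, we obtain $\sum_j\mathrm E\langle\xi_j,\nu\rangle^2\le\Omega$ and $\sum_j\mathrm E\|\xi_j\|_c^2\le2p\Omega$.

Let $\tilde\xi_j$ denote the summands in (5). We have $|\langle\xi_j-\tilde\xi_j,\nu\rangle|\le|\langle\xi_j,\nu\rangle|\,\|\xi_j\|_c/\Lambda$. The Cauchy–Schwarz inequality then gives

$$
\Big|\sum_j\mathrm E(\xi_j-\tilde\xi_j)\Big|\le\Omega(2p)^{1/2}/\Lambda .
$$

The vectors $\tilde\xi_j-\mathrm E\tilde\xi_j$ satisfy Fact 2 with the same $\Omega$ and with $B=3\Lambda$. By the choice of $\Lambda$, both $\Omega p^{1/2}/\Lambda$ and $\Lambda x$ are constant multiples of $(Ix\sqrt p)^{1/2}$. Adding the bounds and dividing by $I$ proves the lemma. ∎

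### S.3. PROOF OF THEOREM 1

*Folds.* Let $D_G^F$ denote the sum in (2) restricted to $F$. It is a sum of independent variables in $[0,1]$. By Chernoff's inequality, it falls below half of its mean $\mu$ with probability at most $e^{-\mu/8}$.

For $G\in\mathbb P_\ell$ and $u\le m$, admissibility gives $\mathrm ED_G^{F_u}(\rho_u)\ge\pi_uD_G(\rho_m)\ge Ac_{u\ell}/4$. Since $A\ge32$ and $c_{u\ell}\ge x$, each of the inequalities

$$
D_G^{F_u}(\rho_u)\ge\frac{Ac_{u\ell}}8,\qquad D_G^{F_{\rm init}}(R)\ge\frac{Ax}8,\qquad D_G^{F_{\rm fin}}(\rho_m)\ge\frac{D_G(\rho_m)}8,\qquad N\ge\frac J8 \tag{8}
$$

fails with probability at most $e^{-x}$. Condition on folds for which they all hold. Lemma S.1 then gives (7).

*Start.* Fix $G\in\mathbb P_0$. Its environment means are independent, have expectation equal to the common intercept, and have variances at most $L^2R^2+v_j(G)\le L^2/w_j$. Each block average therefore has variance at most $R^2/8$. It misses the intercept by more than $R$ with probability at most $1/8$.

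Each block, and the remainder, has weight at most $9L^2/R^2$. By (8), there are at least $Ax/(72L^2)-1\ge4x$ blocks when $A$ is large. By Hoeffding's inequality, the median is within $R$ of the intercept except with probability $\exp\{-2(3/8)^2\cdot4x\}\le e^{-x}$.

*Induction.* We claim that, before stage $u$,

$$
\hat\theta_k\in V_u\ \text{ for all }k,\qquad \max_{k,\ell}\|\hat\theta_{k\ell}-\theta_{k\ell}\|\le2^sb_0\rho_u . \tag{9}
$$

For $u=0$, this follows from (C1) and the preceding paragraph. Suppose that it holds at stage $u$, and condition on the data in $F_{\rm init},F_0,\ldots,F_{u-1}$. The data in $F_u$ keep their original law.

For $G\in\mathbb P_\ell$, the residual means have the form required by Lemma S.2, with

$$
f_j=\sum_{k\in G}\frac{r_j(\{k\})}{r_j(G)}(\theta_k-\hat\theta_k),\qquad \|f_j\|\le b\rho_u .
$$

Both $\theta_{k\ell}$ and $\hat\theta_{k\ell}$ are constant on $G$. Hence the $\ell$th coordinate of every $f_j$, and of $\bar f$, equals $\theta_{k\ell}-\hat\theta_{k\ell}$ for $k\in G$. This holds whatever the allocation and the other partitions may be. The error of this component after correction is therefore $\hat g_\ell-\bar f_\ell$.

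Let $\ell\ge1$. By (C1) and (9), each $\theta_k-\hat\theta_k$ lies within $L\rho_u$ of $V_u$. The same holds for their convex combination $\bar f$, so $\|g-\bar f\|\le L\rho_u$. Also, $2\eta\|g\|\le\rho_u/2$, and (8) gives $I\ge Ac_{u1}/(8\rho_u^2)$. For large $A$, Lemma S.2 yields

$$
\|\hat g-\bar f\|\le\{L+1/2+C_3(8C_1/A)^{1/2}\}\rho_u\le(L+1)\rho_u .
$$

By (C2), $\|\hat g_\ell-\bar f_\ell\|\le b_0\rho_u$.

For $\ell=0$, centering of the predictors gives $g=\bar f_0$. The new error is at most $C_3(2x/I)^{1/2}\le4C_3A^{-1/2}\rho_u\le\rho_u$.

Since $b_0\rho_u=2^sb_0\rho_{u+1}$, this proves (9) for $u+1$. After stage $m$, every component has error at most $b_0\rho_m$.

*Last step.* Apply Lemma S.2 in the same way to $F_{\rm fin}$. By (8), the final intercept error on $G$ is at most

$$
4C_3\rho_m\{x/D_G(\rho_m)\}^{1/2}\le\rho_m .
$$

Apart from the event in Lemma S.1, we have excluded at most $CK(m+3)$ events, each of probability at most $e^{-x}$. Since $m\le\log_2J$, the total failure probability is at most $\delta_J$. The constants $C_1,C_2,C_3,a,\eta$ do not depend on $A$, so one choice of $A$ meets all requirements. ∎

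### S.4. PROOF OF THEOREM 2

*Pilot accuracy.* Let $m'$ be the smallest nonnegative integer with $\rho_{m'}\le\Delta/(16b_0)$. Since $\Delta\le R$, we have $\rho_{m'}>c\Delta$ with $c=2^{-s}/(16b_0)$. Thus

$$
2^{m'}\le c^{-1/s}(R/\Delta)^{1/s},\qquad D_{\{k\}}(\rho_{m'})\ge c^2D_{\{k\}}(\Delta).
$$

By (4) and (C4), $m'$ is admissible for the singleton partitions if $C_0\ge4Ac^{-2-1/s}$. Hence $16b_0\rho_{m_0}\le\Delta$.

Work on the event of Theorem 1 for the pilot, and fix $\ell$. Two pilot values in the same cluster have working distance at most $2b_0\rho_{m_0}(1+\eta)^{1/2}\le h/2$. On an edge between clusters, the distance is at least $14b_0\rho_{m_0}(1-\eta)^{1/2}\ge2h$. The penalty coefficients in (6) are therefore at least $4Kh$ within clusters and at most $h/(4K)$ between clusters.

*Recovery.* We use a direct version of the recovery argument for weighted convex clustering (see Sun, Toh and Yuan 2021). Suppose that the minimizer of (6) has diameter $\omega>0$ on a cluster $G$. Replace its values on $G$ by their average $\phi_G$, and let $\bar\theta_G$ be the average pilot value on $G$. Each value moves by at most $\omega$.

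The quadratic term increases by at most

$$
\sum_{k\in G}\langle\phi_k-\phi_G,\ \bar\theta_{k\ell}-\bar\theta_G\rangle_c\le Kh\omega/2 .
$$

The penalty on edges leaving $G$ increases by at most $K^2\omega h/(4K)=Kh\omega/4$. A path inside $G$ joins two points at distance $\omega$, so the penalty inside $G$ decreases by at least $4Kh\omega$. This contradicts minimality. Hence the minimizer is constant on every cluster.

Optimality of this constant value gives $|G|\,\|\phi_G-\bar\theta_G\|_c\le|G|K\cdot h/(4K)$. Therefore $\|\phi_k-\bar\theta_{k\ell}\|_c\le3h/4$ for all $k$. Fitted values on an edge between clusters then differ by at least $h/2$. This proves (i).

*Rate.* By (C5), we may take $d_*\ge8Ax^2$. Let $m''\ge0$ be the largest integer with $2^{m''}\le d_*/(8A)$. Then $\rho_*\le\rho_{m''}\le(16A)^s\rho_*$. For $G\in\mathbb G_\ell$ with $\ell\ge1$, (3) and (4) give

$$
D_G(\rho_{m''})\ge D_G\{\rho(G)\}\ge d_*\ge d_*/2+x(2Ad_*)^{1/2}\ge AH_{m''1}.
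$$

For $G\in\mathbb G_0$, (C5) gives $D_G(\rho_{m''})\ge C_0x\log d_*\ge Ax(m''+1)$. Thus $m''$ is admissible for $\mathbb G$, and the largest admissible level $m$ satisfies $\rho_m\le(16A)^s\rho_*$.

Apply Theorem 1 to the fixed partitions $\mathbb G$. Summing over the $L$ coefficient functions gives (ii) for the oracle. Statement (iii) follows for the oracle because $\rho^2/D_G(\rho)$ and $D_G(\rho)$ are both nondecreasing.

Generate the folds of the oracle and of the final refit from the same auxiliary uniform variables. The two estimators then coincide on the event in (i), and a union bound completes the proof. No independence between the pilot and the refit is needed. ∎

### S.5. PROOF OF THEOREM 3

*Part (i).* Let $G\in\mathbb G_\ell$, with $\ell\ge1$, attain the maximum in (3). Then $D_G(\rho_*)=d_*\ge1$. Take

$$
\varepsilon_{ik}=\sigma\zeta_{ik}+\sigma_E\zeta'_{j(i,k)}1\{k\in G\},
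$$

where the $\zeta_{ik}$ and $\zeta_j'$ are independent standard normal variables, independent of the predictors. These errors satisfy (C3).

Choose $p=2^u$ with $128d_*\le p<256d_*$. Choose orthonormal $\psi_1,\ldots,\psi_p\in\mathcal U_u$ in coordinate $\ell$. Perturb $\theta^\circ$ by adding $\sum_i\vartheta_i\psi_i$ to $\alpha^\circ_{k\ell}$ for all $k\in G$. Give $\vartheta$ the prior $N(0,v_0\mathrm{Id})$, where $v_0=\rho_u^2/(8p)$.

By Chebyshev's inequality, $|\vartheta|\le\rho_u/2$ with probability at least $1-2/p\ge63/64$. On this event, (C1) holds. Indeed, approximation errors are unchanged at levels $u'\ge u$, and they increase by at most $\rho_u/2\le\rho_{u'}/2$ at lower levels. The norm increases by at most $R/2$. Since $\rho_u\le\rho_*\le\Delta$, the clusters are unchanged and the gaps remain at least $\Delta$. Thus the perturbed parameter lies in $\Theta$.

Let $Z_j=\{W_j(\psi_i)\}_{i\le p}$. Given the predictors, the environment means of $Y_{ik}-W_j(\theta_k^\circ)$ over $G$ are sufficient for $\vartheta$. They are independent, with laws $N\{Z_j^\top\vartheta,v_j(G)\}$. Put $\mathbf a_j=\{v_0/v_j(G)\}^{1/2}Z_j$. The posterior is Gaussian with covariance $v_0(\mathrm{Id}-\Pi)$, where

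$$
\Pi=\mathrm{Id}-\Big(\mathrm{Id}+\sum_j\mathbf a_j\mathbf a_j^\top\Big)^{-1}.
$$

Keeping only the $j$th rank-one term inside the inverse gives

$$
\operatorname{tr}\Pi=\sum_j\mathbf a_j^\top\Big(\mathrm{Id}+\sum_{j'}\mathbf a_{j'}\mathbf a_{j'}^\top\Big)^{-1}\mathbf a_j\le\sum_j\frac{|\mathbf a_j|^2}{1+|\mathbf a_j|^2}.
$$

Since $\mathrm E|\mathbf a_j|^2=v_0p/v_j(G)$, Jensen's inequality yields

$$
\mathrm E\operatorname{tr}\Pi\le D_G\{(v_0p)^{1/2}\}\le d_*\le p/128 .
$$

Hence $\operatorname{tr}\Pi\le p/4$ with probability at least $31/32$. In that case, at least $p/2$ eigenvalues of the posterior covariance are at least $v_0/2$. By Anderson's and Chebyshev's inequalities, any estimator $\tilde\vartheta$ then satisfies

$$
\mathrm{pr}(|\tilde\vartheta-\vartheta|^2\le v_0p/8\mid\text{data})\le\mathrm{pr}(\chi^2_{p/2}\le p/4)\le16/p\le1/8 .
$$

With joint probability at least $1-1/64-1/32-1/8>3/4$, the parameter thus lies in $\Theta$ and $|\tilde\vartheta-\vartheta|>\rho_u/8$.

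Given any $\tilde\alpha$ and any $k\in G$, let $\tilde\vartheta$ be the coordinates of the projection of $\tilde\alpha_{k\ell}-\alpha^\circ_{k\ell}$ on the span of the $\psi_i$. By (C2), $\|\tilde{\boldsymbol\alpha}_k-\boldsymbol\alpha_k\|_{\Gamma_{\mathbf X}}\ge|\tilde\vartheta-\vartheta|/\kappa$. Since $\rho_u>256^{-s}\rho_*$, part (i) follows.

*Part (ii).* Choose $\psi\in\mathcal U_0$ in coordinate 1 with $\|\psi\|=\Delta$. Let $\theta^{(0)}$ have $\alpha_{k1}=\psi$ for $k\le K/2$, with all other entries zero. Obtain $\theta^{(k)}$ by moving subgroup $k$ to the other cluster.

The $K$ resulting partitions are distinct. The Kullback–Leibler divergence of the law under $\theta^{(k)}$ from the law under $\theta^{(0)}$ is $n_k\Delta^2/(2\sigma^2)\le(\log K)/8$. By Fano's inequality, the average probability of misidentifying the partition is at least $1-1/8-\log2/\log K\ge1/2$. ∎
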